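# Nearly Minimax Regret for Convex Bandits with a Hidden Subspace

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of bandit convex optimization when the losses share an unknown linear representation. Specifically, a learner plays $T$ rounds in the $d$-dimensional unit ball against an adaptive adversary, whose convex losses depend on the action only through its projection onto one hidden $k$-dimensional subspace. For all $1\le k\le d$ and $T\ge d^5$, we show that the minimax regret is
$$\widetilde\Theta\Big(\big(d+(dk)^{2/3}+k^{3/2}\big)\sqrt T\Big).$$
When $k\le d^{4/5}$, the same rate holds for oblivious adversaries and for a single fixed loss. Earlier work treats only the endpoints $k=1$ and $k=d$. Our upper bound is information-theoretic. Its main ingredients are a learned subspace that is expanded only $\widetilde O(k)$ times and an exploration rule with two scales on the complement of that subspace.

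## 1 Introduction

This paper gives nearly matching upper and lower bounds for convex bandits with a hidden subspace. In bandit convex optimization, a learner repeatedly picks a point and sees one noisy value of a convex loss. The best general regret bound against an adversary is $\widetilde O(d^{3/2}\sqrt T)$ (Bakhtiari et al., 2026), whereas linear losses cost only $\widetilde\Theta(d\sqrt T)$.

A loss on a high-dimensional space often depends on just a few unknown linear features of the action. Lattimore (2021) studied the case of one feature and proved that the regret drops to $\widetilde O(d\sqrt T)$. His proof uses the ordering of the real line. To our knowledge, no published bound improves on $d^{3/2}\sqrt T$ even for two features. We answer the following question:

<center><b>How does the minimax regret of convex bandits depend on the number of hidden features?</b></center>

### 1.1 Main Contributions

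- First, we prove that on the Euclidean ball the regret with $k$ hidden features is $\widetilde O\big((d+(dk)^{2/3}+k^{3/2})\sqrt T\big)$, against adaptive adversaries (Theorem 4.1). This beats the general bound by a polynomial factor whenever $k\le d^{1-\Omega(1)}$. The proof uses minimax duality and does not give a polynomial-time algorithm.
- Second, we prove a lower bound of the same form with no logarithmic loss (Theorems 5.1 and 5.2). The first two terms are already necessary for a fixed loss.

Together, these give three regimes.

| Number of features | Minimax regret, up to logarithms | Meaning |
|---|---|---|
| $k\le d^{1/2}$ | $d\sqrt T$ | No harder than linear bandits |
| $d^{1/2}\le k\le d^{4/5}$ | $(dk)^{2/3}\sqrt T$ | The unknown subspace is the bottleneck |
| $k\ge d^{4/5}$ | $k^{3/2}\sqrt T$ | No harder than with a known subspace |

### 1.2 Organization

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 proves the upper bound and Section 5 proves the lower bounds. Section 6 lists what remains open. Appendix A contains the remaining technical proofs.

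## 2 Related Work

**Convex bandits.** Bubeck et al. (2015), Bubeck and Eldan (2016) and Lattimore (2020) bounded adversarial regret by combining minimax duality with the information-theoretic analysis of Russo and Van Roy (2016). We use the same framework. Optimistic smoothed surrogates for the loss appear in Bubeck, Lee and Eldan (2017), Lattimore and György (2023) and Fokkema et al. (2024), and our estimator is of this kind. Exploration in Dikin ellipsoids is due to Abernethy et al. (2008).

**Representation learning.** Balcan et al. (2015) and Cao et al. (2022) learn a shared subspace by adding one direction whenever the current subspace is inadequate. Yang et al. (2022) bound the number of additions in lifelong linear bandits with an elliptical potential. Lemma 4.2 adapts that count to directions chosen from a posterior.

**Most related works.** Lattimore (2021) proved an $\widetilde O(d\sqrt T)$ bound for $k=1$ against oblivious adversaries, also nonconstructively. His theorem allows general convex bodies, while ours is for the ball.

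Rajaraman and Han (2026) proved an $\Omega(d^{4/3}\sqrt T)$ lower bound for a fixed loss by hiding the objective in a tube around the graph of an unknown linear map. Theorem 5.1 uses a rectangular version of their tube and recovers their rate at $k=d$.

Theorem 5.2 uses the dented quadratics of Bakhtiari et al. (2025). He and Zhang (2026) report that a 2026 work under the name mt0-svg derives from these functions a high-probability lower bound of order $d^{3/2}\sqrt T/\log d$. The exponent $3/2$ is therefore not new. We include a short proof for expected regret that loses no logarithm.

## 3 Preliminaries

### 3.1 Notations

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the unit ball of $\mathbb R^d$, and $P_V$ for the orthogonal projector onto $V$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. The orthogonal complement of the column span of $U$ is $U^\perp$. For a random variable, $\|\cdot\|_2$ is the $L^2$ norm. The letters $c,C$ denote positive universal constants.

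We use Pinsker's inequality and the Donsker–Varadhan inequality $\mathbb E_p g\le \mathrm{KL}(p\|q)+\log\mathbb E_q e^g$. We also use the Gaussian channel bound: for an independent $\eta\sim\mathcal N(0,1)$,
$$I(\Theta;g(\Theta)+\eta)\le\tfrac12\operatorname{Var}g(\Theta).\tag{1}$$

### 3.2 Settings

For a subspace $V$, let $\mathcal F_V$ be the set of convex $1$-Lipschitz functions $f:\mathbb B\to[0,1]$ with $f(x)=f(P_Vx)$.

The adversary secretly fixes a $k$-dimensional subspace $V$. In round $t$ it chooses $f_t\in\mathcal F_V$ as a function of the earlier actions and observations. The learner simultaneously chooses $x_t\in\mathbb B$ and observes
$$o_t=f_t(x_t)+\eta_t,\qquad \eta_t\sim_{\rm iid}\mathcal N(0,1).$$
For $T\ge2$, the minimax regret is
$$\mathfrak R(d,k,T)=\inf_{\rm learner}\ \sup_{\rm adversary}\ \sup_{y\in\mathbb B}\ \mathbb E\sum_{t=1}^T\big(f_t(x_t)-f_t(y)\big).$$
As in Lattimore (2021), the comparator is outside the expectation. We write $\mathfrak R^{\rm fix}$ for the same quantity when $f_1=\dots=f_T$. The minimax regret against oblivious adversaries lies between $\mathfrak R^{\rm fix}$ and $\mathfrak R$.

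## 4 Main Results for the Upper Bound

Throughout this section, let
$$L=\log(2dT),\quad \tau=(2dT)^{-3},\quad \Lambda=1+\sqrt{2\log(1/\tau)},\quad \delta=\tfrac12\min\{1,(d/k^2)^{1/3}\}.$$

**Reduction to a Bayesian problem.** We restrict the learner to a finite $\tau$-net of $\mathbb B$. It also replaces $o_t$ by a random $b_t\in\{\pm\Lambda\}$ whose mean is $o_t$ clipped to $[-\Lambda,\Lambda]$. Given $f_t$ and $x_t$, the mean of $b_t$ is within $\tau$ of $f_t(x_t)$.

There are now finitely many deterministic policies. By the minimax theorem, it suffices to bound the Bayesian regret for each finitely supported prior on pairs (adversary, comparator). Fix such a prior, and round its draw as follows.

- Let $\mathcal Y$ be a $(1/T)$-net of $(1-1/T)\mathbb B$ of size at most $(3T)^d$. Let $Y\in\mathcal Y$ be within $2/T$ of the comparator. Competing with $Y$ changes the regret by at most $2$.
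- Take a $\tau$-net, in operator norm, of the $d\times k$ matrices with orthonormal columns, of size at most $(3/\tau)^{dk}$. Let $B$ be a net point within $\tau$ of an orthonormal basis of $V$.

We write $\mathbb P_t,\mathbb E_t$ for conditioning on $(x_s,b_s)_{s<t}$. We write $I_t(\Theta)$ for the mutual information between $\Theta$ and $(x_t,b_t)$ under $\mathbb P_t$.

**The state of the algorithm.** The algorithm maintains a matrix $U$ with orthonormal columns and a partition of $\mathcal Y$ into *cells*. Let $\Pi_B$ be the projector onto the left singular vectors of $P_{U^\perp}B$ with singular value at least $\tau$. It describes the part of the hidden subspace that $U$ misses.

To handle the boundary of the ball, put $D(x,y)=1-\langle x,y\rangle$. The identity $2D(x,y)=|x-y|^2+D(x,x)+D(y,y)$ shows that on $\mathbb B$,
$$D(x,z)\le2D(x,y)+2D(y,z),\qquad D(y,y)\le2D(x,y).\tag{2}$$
For $S\subseteq\mathcal Y$ of positive posterior mass, define
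$$\mu_S=\mathbb E_t[Y\mid Y\in S],\qquad h_S=1-|\mu_S|^2,\qquad \operatorname{diam}S=\max_{y,y'\in S}D(y,y').$$
Then $h_S=\mathbb E_t[D(\mu_S,Y)\mid Y\in S]\in[1/T,1]$ and $\operatorname{diam}S\in[1/T,2]$.

> **Algorithm 1: Convex bandits with a hidden subspace, for a known prior**
>
> **Initialize:** $U$ has no columns and $\mathcal Y$ is the only cell. For $t=1,\dots,T$:
>
> **Stage 1: Subspace Expansion.** While some unit vector $u\in U^\perp$ has $\mathbb E_t|\Pi_Bu|^2>1/8$, append $u$ to $U$ and split every cell by the value of $\lfloor\langle u,y\rangle/\tau\rfloor$.
>
> **Stage 2: Localization.** While some cell $S$ of positive mass has $\operatorname{diam}S>16h_S$, split it into $\{y\in S:D(\mu_S,y)\le2h_S\}$ and the rest. Then form the groups $S_1,\dots,S_J$ of Lemma 4.3.
>
> **Stage 3: Two-Scale Exploration.** Select group $j$ with probability $\pi_j=\mathbb P_t(Y\in S_j)$. If none is selected, set $X=0$. Otherwise take the group's $(\mu,A_1,A_2)$ from Lemma 4.3, draw a standard Gaussian $Z=(Z_1,Z_2)$, and set
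> $$X=\begin{cases}\mu+A_1Z_1+\delta A_2Z_2&\text{with probability }1-\delta\quad\text{(an ordinary play)},\\ \mu+A_2Z_2&\text{with probability }\delta\quad\text{(a probe)}.\end{cases}$$
> Play the net point closest to $X$.

**Stage 1** ends when no direction outside $U$ is likely to be relevant. The cell of $Y$ records the coordinates $U^\top Y$, and these carry only $\widetilde O(k)$ bits over the whole game.

**Stage 2** finds groups of cells without outliers. By (2), the part split off from $S$ has diameter at most $8h_S<\frac12\operatorname{diam}S$. By Markov's inequality, it holds at least half the mass of $S$. Each split is thus proper, and the loop ends.

**Stage 3** uses ordinary plays to learn about $Y$. Their perturbation in $U^\perp$ is costly only if the loss is curved there. In that case the probes reveal information about $B$.

**Theorem 4.1.** *For all $1\le k\le d$ and $T\ge2$,*
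$$\mathfrak R(d,k,T)\le C\big(d+(dk)^{2/3}+k^{3/2}\big)\sqrt T\,\log^4(2dT).$$

Let $r_t$ be the number of columns of $U$ after Stage 2 of round $t$, and let $\mathsf C_t$ be the cell containing $Y$ at that time.

*Proof of Theorem 4.1.* Sum Lemma 4.4 over $t$, and apply Cauchy–Schwarz and Lemma 4.2. The Bayesian regret of Algorithm 1 is at most
$$CL^4\sqrt T\Big(\sqrt{dk}+k^{3/2}+\frac d\delta+k\sqrt{d\delta}\Big).$$
Finally, $\sqrt{dk}\le d$, $\ d/\delta=2\max\{d,(dk)^{2/3}\}$, and $k\sqrt{d\delta}\le(dk)^{2/3}$. ∎

We now give the key lemmas. The first bounds the size of $U$ and the total information of each kind.

**Lemma 4.2.** *We have $\mathbb E r_T^2\le Ck^2L^2$, and*
$$\sum_t\mathbb EI_t(\mathsf C_t)\le CkL^2,\qquad\sum_t\mathbb EI_t(Y)\le CdL,\qquad\sum_t\mathbb EI_t(B)\le CdkL.$$

*Proof.* The last two bounds follow from the chain rule and the sizes of the nets.

Consider $\Phi=\log\det(B^\top P_{U^\perp}B+\tau^2I)$, which lies in $[k\log\tau^2,k\log2]$. Let $\sigma_i$ and $a_i$ be the singular values and left singular vectors of $P_{U^\perp}B$. Appending $u$ multiplies the determinant by
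$$1-\sum_i\frac{\sigma_i^2}{\sigma_i^2+\tau^2}\langle a_i,u\rangle^2\le1-\tfrac12|\Pi_Bu|^2 .$$
So $\Phi$ never increases, and each addition lowers it by at least $1/16$ in conditional expectation.

Given the history at any addition, the expected number of additions from that one onward is therefore at most $m=16k\log(2/\tau^2)$. Hence $\mathbb Er_T\le m$, and
$$\tfrac12\mathbb E[r_T(r_T+1)]=\sum_{i\ge1}\mathbb E\big[\mathbf 1\{r_T\ge i\}(r_T-i+1)\big]\le m^2.$$

The posterior entropy of the cell containing $Y$ starts at zero and is nonnegative. Observation $t$ lowers it by $I_t(\mathsf C_t)$ in expectation. It remains to bound its expected total increase from splits.

Each addition in Stage 1 raises the entropy by at most $\log(3/\tau)$, for an expected total of $O(kL^2)$. A split of $S$ in Stage 2 raises it by at most $\mathbb P_t(Y\in S)\log2$. That split also lowers the posterior mean of $\log_2\operatorname{diam}(\text{cell of }Y)$ by at least $\mathbb P_t(Y\in S)/2$. This logarithm never increases and has range $\log_2(2T)$. So Stage 2 contributes $O(L)$ in expectation. ∎

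The next lemma gives coordinates in which $Y$ separates into a part determined by its cell and an uncorrelated remainder. It is proved in Appendix A.

**Lemma 4.3.** *When the splitting in round $t$ ends, there are $J\le CL$ disjoint unions of cells $S_1,\dots,S_J$ with positive masses summing to at least $1-1/T$. Each group $S$ has a center $\mu=\mu_S$, linear maps $A_1:\mathbb R^{r'}\to\mathbb R^d$ and $A_2:U^\perp\to U^\perp$ with $r'\le r_t$, and functions $v,y_1:S\to\mathbb R^{r'}$ and $y_2:S\to U^\perp$. Under $\mathbb P_t(\cdot\mid Y\in S)$, these satisfy:*

*(a) $v$ and $y_1$ are constant on cells. All of $v,y_1,y_2$ have mean zero, $\mathbb E[vy_1^\top]=2I$, and $\mathbb E[vy_2^\top]=0$.*

*(b) $|v|^2\le1/(4\log(1/\tau))$, $\ \mathbb E|y_1|^2\le CL^2r_t^2$, and $\mathbb E|y_2|^2\le CL^3d/\delta^2$.*

*(c) $\widetilde Y=\mu+A_1y_1+\delta A_2y_2$ satisfies $\mathbb E|Y-\widetilde Y|^2\le2d\tau^2$.*

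*(d) For both ordinary plays and probes, $\mathbb E|X-\mu|^2\le1$ and $\mathbb P(X\notin\mathbb B)\le\tau^4$.*

*(e) $\|A_2\|\le1$, and $A_2$ is a positive multiple of $I-\alpha ee^\top$ for some unit $e\in U^\perp$ and $\alpha\in[0,1)$.*

*Statements about zero-dimensional spaces are vacuous.*

The main step charges the regret of one round to the three kinds of information.

**Lemma 4.4.** *In every round,*
$$\mathbb E_t[f_t(x_t)-f_t(Y)]\le\frac CT+CL^2\sqrt{(d+r_t^2)I_t(\mathsf C_t)}+\frac{CL^{5/2}}{\delta}\sqrt{dI_t(Y)}+C\sqrt{Lk\delta I_t(B)}.$$

*Proof.* Fix the history and write $\mathbb E$ for $\mathbb E_t$. Extend $f_t$ to $\mathbb R^d$ by $x\mapsto\min_{z\in\mathbb B\cap V}\{f_t(z)+|P_Vx-z|\}$, and convolve with $\mathcal N(0,\tau^2I/d)$. The result $f$ is smooth, convex and $1$-Lipschitz. Its gradient lies in $V$, and $|f-f_t|\le\tau$ on $\mathbb B$. Put $\bar f=\mathbb Ef$.

Let $\zeta$ be the fresh randomness of Stage 3, which is independent of $(f_t,Y,B)$. Primes on $Y,B,\mathsf C_t$ denote copies independent of everything else. Lemma A.1 shows that $\mathbb Ef_t(x_t)\le\mathbb Ef(X)+C\tau$. It also shows that for $\Theta\in\{\mathsf C_t,Y,B\}$ and any square-integrable $g$,
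$$\big|\mathbb E\big[f(X)\big(g(\Theta,\zeta)-g(\Theta',\zeta)\big)\big]\big|\le C\|g\|_2\big(\sqrt{LI_t(\Theta)}+\tau\big).\tag{3}$$

*Step 1: an underestimate of $f(Y)$.* Fix a group $S$. Put $F(z)=f(\mu+A_1z_1+\delta A_2z_2)$ and $y=(y_1,y_2)$, and let $n\le d$ be the dimension of $Z$. Gaussian integration by parts gives
$$\mathbb E_Z\Big[(1+\langle v,Z_1\rangle)\big(F(Z)+\langle\nabla F(Z),y-Z\rangle\big)\Big]=\mathbb E_Z[F(Z)w(Y,Z)],\tag{4}$$
where $w=w_1+w_2$ and
$$w_1=(1+\langle v,Z_1\rangle)\big(1+n-|Z|^2+\langle Z_1,y_1\rangle\big)-\langle v,y_1-Z_1\rangle,$$
$$w_2=(1+\langle v,Z_1\rangle)\langle Z_2,y_2\rangle.$$
The weight $w_1$ depends on $Y$ only through its cell. Since $|v|\le1$,
$$\mathbb E_Zw_1^2\le C(d+|y_1|^2),\qquad\mathbb E_Zw_2^2\le2|y_2|^2.\tag{5}$$

By convexity and the Lipschitz bound, $F(y)-F(Z)-\langle\nabla F(Z),y-Z\rangle$ lies in $[0,2|\widetilde Y-X|]$, where $X$ is the ordinary play. The factor $1+\langle v,Z_1\rangle$ has mean one. By (b), its negative part has second moment at most $e^{-1/(2|v|^2)}\le\tau^2$. Using $F(y)=f(\widetilde Y)$ with (c) and (d), we obtain
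$$\mathbb E[F(Z)w(Y,Z)\mid Y\in S]\le\mathbb E[f(Y)\mid Y\in S]+C\sqrt d\,\tau.\tag{6}$$

*Step 2: the same estimate at an independent comparator.* Define $\bar F$ from $\bar f$ in the same way, and set
$$a=\mathbb E\bar F(Z),\qquad\kappa_i=\mathbb E\langle\nabla_i\bar F(Z),Z_i\rangle,\qquad\Delta=\mathbb E\bar f(\mu+A_2Z_2)-\bar f(\mu).$$
Convexity gives $\kappa_1,\kappa_2,\Delta\ge0$ and $a\ge\bar f(\mu)$. By (4) and (a),
$$\mathbb E[F(Z)w(Y',Z)\mid Y'\in S]=a-(\kappa_1+\kappa_2)+2\kappa_1=a+\kappa_1-\kappa_2.$$

Evaluate the tangent plane of $\bar F$ at $Z$ at the point $(0,Z_2/\delta)$, and take expectations. This gives
$$\bar f(\mu)+\Delta\ge a-\kappa_1+(1/\delta-1)\kappa_2.$$
Since $\delta\le1/2$, it follows that $\kappa_2\le\frac{\delta}{1-\delta}(\Delta+\kappa_1)\le2\delta\Delta+\kappa_1$. The expected value of $f(X)$ when this group is selected is therefore
$$(1-\delta)a+\delta(\bar f(\mu)+\Delta)\le a+\delta\Delta\le\mathbb E[F(Z)w(Y',Z)\mid Y'\in S]+3\delta\Delta.\tag{7}$$

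*Step 3: combining the groups.* We attach an index $j$ to the objects of group $j$. For $i=1,2$, let
$$g_i(Y,\zeta)=\sum_j\frac{\mathbf 1\{Y\in S_j\}\,\mathbf 1\{\text{ordinary play from group }j\}}{\pi_j(1-\delta)}\,w_{i,j}(Y,Z),$$
and put $g=g_1+g_2$. Multiply (6) and (7) by $\pi_j$ and sum over $j$. The mass outside the groups is at most $1/T$, so
$$\mathbb E[f(X)-f(Y)]\le\mathbb E\big[f(X)\big(g(Y',\zeta)-g(Y,\zeta)\big)\big]+3\delta\sum_j\pi_j\Delta_j+\frac CT.\tag{8}$$
We have $\|g_i\|_2^2\le2\sum_j\mathbb E[w_{i,j}^2\mid Y\in S_j]$. By (5) and (b),
$$\|g_1\|_2^2\le CL^3(d+r_t^2),\qquad\|g_2\|_2^2\le CL^4d/\delta^2.$$
Apply (3) to $g_1$ with $\Theta=\mathsf C_t$, and to $g_2$ with $\Theta=Y$. This gives the first two information terms of the lemma. The errors proportional to $\tau$ are $O(1/T)$.

*Step 4: the curvature outside $U$.* Fix a group again. Define the random positive semidefinite operator on $U^\perp$
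$$H=\mathbb E_Z\nabla^2_{Z_2}\big[f(\mu+A_2Z_2)\big].$$
Integration by parts gives
$$H=\mathbb E_Z\big[A_2P_{U^\perp}\nabla f(\mu+A_2Z_2)\,Z_2^\top\big]=\mathbb E_Z\big[f(\mu+A_2Z_2)(Z_2Z_2^\top-I)\big].\tag{9}$$
The first expression and convexity show that $\Delta\le\mathbb E\operatorname{tr}H$.

Let $Q_B$ be the projector onto the range of $A_2\Pi_B$, which has rank at most $k$. Every gradient of $f$ is within $\tau$ of some $Bz$ with $|z|\le1$. Thus $|(P_{U^\perp}-\Pi_B)\nabla f|\le2\tau$, and (9) yields
$$\operatorname{tr}H\le\operatorname{tr}(Q_BH)+2\tau\sqrt d.\tag{10}$$

We claim that $\mathbb EQ_B\preceq I/2$. Write $M=I-\alpha ee^\top$ as in (e). If $|\Pi_Be|^2\le1/2$, then $|Mz|^2\ge|z|^2/2$ for all $z$ in the range of $\Pi_B$. In that case, for a unit vector $x\in U^\perp$,
$$|Q_Bx|=\sup_{z\in\operatorname{range}\Pi_B}\frac{\langle x,Mz\rangle}{|Mz|}\le\sqrt2\,|\Pi_BMx|.$$
Stage 1 ensures $\mathbb E\Pi_B\preceq I/8$. Hence
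$$\mathbb E|Q_Bx|^2\le2\,\mathbb E|\Pi_BMx|^2+\mathbb P(|\Pi_Be|^2>1/2)\le\tfrac14+\tfrac14,$$
which proves the claim.

The claim gives $\mathbb E\operatorname{tr}(Q_{B'}H)\le\frac12\mathbb E\operatorname{tr}H$. Together with (10),
$$\Delta\le2\,\mathbb E\operatorname{tr}\big((Q_B-Q_{B'})H\big)+4\tau\sqrt d.$$
Let $g_3(B,\zeta)=\mathbf 1\{\text{probe}\}(Z_2^\top Q_BZ_2-\operatorname{tr}Q_B)$, where $Q_B$ belongs to the selected group. Then $\|g_3\|_2^2\le2k\delta$. By (9) and (3),
$$\delta\sum_j\pi_j\Delta_j\le2\,\mathbb E\big[f(X)\big(g_3(B,\zeta)-g_3(B',\zeta)\big)\big]+\frac CT\le C\sqrt{Lk\delta I_t(B)}+\frac CT.$$
Substituting into (8) completes the proof. ∎

## 5 Main Results for the Lower Bound

We now show that each term of Theorem 4.1 is necessary.

**Theorem 5.1 (Fixed loss).** *If $T\ge d^5$, then $\mathfrak R^{\rm fix}(d,k,T)\ge c\big(d+(dk)^{2/3}\big)\sqrt T$.*

**Theorem 5.2 (Adaptive losses).** *If $T\ge k^5$, then $\mathfrak R(d,k,T)\ge ck^{3/2}\sqrt T$, even if $V$ is known.*

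Both proofs bound the regret under a prior that does not depend on the learner. We may therefore take the learner to be deterministic.

### 5.1 Proof of Theorem 5.1

For $d\le2T$ and any learner on the unit ball with standard Gaussian noise, some linear bandit with $|\theta|^2=d^2/(48T)$ forces regret $\Omega(d\sqrt T)$ (Lattimore and Szepesvári, 2020, Theorem 24.2). The loss $\frac12+\langle\theta,x\rangle$ has one feature. So we may assume that $k\ge\sqrt d$ and that $d$ exceeds a large constant.

**The instance.** Let $p=\lfloor k/2\rfloor$ and $q=d-p$, and write $x=(x',x'')\in\mathbb R^p\times\mathbb R^q$. For a small constant $\gamma$, set
$$\epsilon=\gamma(dk)^{2/3}/\sqrt T,\qquad\sigma=(d/k^2)^{1/3}.$$

Let $W\in\mathbb R^{p\times q}$ have i.i.d. $\mathcal N(0,1/p)$ entries, conditioned on $\|W\|_F^2\le2q$. This event has probability at least $1/2$. Put $A=[I_p,-W]$, so that $\|A\|_F^2\le2d$.

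Independently, draw $u\in\mathbb R^q$ with density $\pi(u)\propto(1-|u|^2)_+^q$. Since $|u|^2\sim\mathrm{Beta}(q/2,q+1)$,
$$\mathbb E|u|^2=\frac q{3q+2}\in\Big[\frac14,\frac13\Big],\qquad\mathbb E|\nabla\log\pi(u)|^2=\frac{3q^3}{q-1}.\tag{11}$$

The loss is
$$f(x)=\tfrac12+\epsilon\max\big\{|Ax|/\sigma-1,\ -\langle u,x''\rangle\big\}.$$
It is convex and depends on $p+1\le k$ linear forms. For $T\ge d^5$ and small $\gamma$, it is $1$-Lipschitz with values in $[0,1]$. It depends on $u$ only inside the tube $|Ax|\le2\sigma$.

Let $\mathcal H$ be the full history and let $\hat u=\mathbb E[u\mid W,\mathcal H]$.

*Proof of Theorem 5.1.* The unit vector proportional to $(Wu,u)$ has loss $\frac12-\epsilon|u|(1+|Wu|^2/|u|^2)^{-1/2}$. The direction of $u$ is uniform and independent of $(|u|,W)$. Jensen's inequality and (11) therefore give $\mathbb E\min f\le\frac12-\epsilon/8$. On the other hand,
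$$\mathbb Ef(x_t)\ge\tfrac12-\epsilon\,\mathbb E\langle u,x_t''\rangle\ge\tfrac12-\epsilon\sqrt{\mathbb E|\hat u|^2}.$$
If the Bayesian regret exceeds $\epsilon T$, we are done. Otherwise Lemmas 5.3 and 5.4 give $\mathbb E|\hat u|^2\le1/256$, so the regret is at least $\epsilon T/16$. ∎

The first lemma shows that a learner with small regret learns little about the tube.

**Lemma 5.3.** *If the Bayesian regret is at most $\epsilon T$, then $I(W;u,\mathcal H)\le C\gamma^{2/3}dk$.*

*Proof.* In this proof, $\mathbb E_t$ conditions on $u$ and the first $t-1$ observations. Put
$$N_t=|Ax_t|,\qquad\nu_t=(\mathbb E_tN_t^2)^{1/2},\qquad S=\sum_t\mathbb E\operatorname{Var}_tf(x_t).$$
By (1) and the independence of $u$ and $W$, we have $I(W;u,\mathcal H)\le S/2$.

Let $R_t=(\mathbb E_tA^\top A)^{1/2}$. It is invertible because the posterior of $W$ has a density. Define $\psi_t=\frac12\|(R_{t+1}-R_t)R_t^{-1/2}\|_F^2$. Since $\mathbb E_tR_{t+1}^2=R_t^2$, we have $\mathbb E_t\psi_t=\operatorname{tr}R_t-\mathbb E_t\operatorname{tr}R_{t+1}$. Thus
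$$\sum_t\mathbb E\psi_t\le\operatorname{tr}R_1\le\sqrt2\,d.\tag{12}$$

Note that $\nu_t=|R_tx_t|$, and put $\nu_t^+=|R_{t+1}x_t|$. Since $|x_t|\le1$,
$$(\nu_t^+-\nu_t)^2\le|(R_{t+1}-R_t)x_t|^2\le2\psi_t\,x_t^\top R_tx_t\le2\psi_t\nu_t.$$
Let $\bar o=o_t-\mathbb E_to_t$. As $f\in[0,1]$, we have $\mathbb E_t\bar o^2\le2$ and $\mathbb E_t[\bar o^2(\nu_t^+)^2]=\mathbb E_t[\bar o^2N_t^2]\le2\nu_t^2$. By Cauchy–Schwarz,
$$\operatorname{Cov}_t(f(x_t),N_t^2)=\mathbb E_t\big[\bar o\,(\nu_t^++\nu_t)(\nu_t^+-\nu_t)\big]\le4\nu_t\sqrt{\nu_t\mathbb E_t\psi_t}.$$
Given $u$ and $x_t$, the loss is a nondecreasing $(\epsilon/\sigma)$-Lipschitz function of $N_t$. Lemma A.2 then gives
$$\operatorname{Var}_tf(x_t)\le\frac{4\epsilon}\sigma\sqrt{\nu_t\mathbb E_t\psi_t}.\tag{13}$$

Next, $|f(x_t)-\frac12-\epsilon N_t/\sigma|\le\epsilon$ and $\min f\le\frac12$. The regret assumption thus implies $(\epsilon/\sigma)\sum_t\mathbb EN_t\le2\epsilon T$. Using $\nu_t\le\mathbb E_tN_t+(\operatorname{Var}_tN_t)^{1/2}$, we get
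$$\frac\epsilon\sigma\sum_t\mathbb E\nu_t\le3\epsilon T+\sqrt{TS}.$$
Summing (13) and using Cauchy–Schwarz with (12) yields
$$S^2\le23\,\frac{\epsilon d}\sigma\big(3\epsilon T+\sqrt{TS}\big).$$
For $s=S/(dk)$, this implies $s^2\le69\gamma^2+23\gamma\sqrt s$. Hence $s\le C\gamma^{2/3}$. ∎

The second lemma shows that such a learner cannot estimate $u$.

**Lemma 5.4.** *If the conclusion of Lemma 5.3 holds, $\gamma$ is small and $d$ is large, then $\mathbb E|\hat u|^2\le1/256$.*

*Proof.* Mark each round independently with probability $d^2/T$. We build subspaces $E_t\subseteq\mathbb R^q$, starting from $E_0=\{0\}$. Call round $t$ *novel* if
$$|Ax_t|\le2\sigma\quad\text{and}\quad\operatorname{dist}(x_t'',E_{t-1})>10\sigma.$$
If round $t$ is novel and marked, let $E_t=E_{t-1}+\operatorname{span}(x_t'')$. Otherwise let $E_t=E_{t-1}$. Put $\rho=\dim E_T$. The expected number of novel rounds is $(T/d^2)\mathbb E\rho\le T/d\le T\sigma^2$.

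We first bound $\mathbb E\rho$. Let $\mathbb Q$ be the law under which $W$, $(u,\mathcal H)$ and the marks are independent, with their true marginals. A vector with law $\mathcal N(0,I_p/p)$ falls in any given ball of radius $1/5$ with probability at most $(\sqrt e/5)^p\le e^{-p}$.

Fix $m$ actions such that each second component is more than $10\sigma$ from the span of the earlier ones. By successive conditioning, they all lie in the tube of an unconditioned Gaussian $W$ with probability at most $e^{-pm}$. A union bound over the choice of $m$ rounds gives
$$\mathbb Q(\rho\ge m)\le2\binom Tm\Big(\frac{d^2}T\Big)^me^{-pm}\le2(d^2e^{-p})^m.$$
Since $k\ge\sqrt d$ and $d$ is large, $\mathbb E_{\mathbb Q}e^{p\rho/2}\le2$. The Donsker–Varadhan inequality now yields
$$\mathbb E\rho\le\frac2p\big(I(W;u,\mathcal H)+\log2\big)\le C\gamma^{2/3}d+1.$$

We finish with a van Trees argument (Gill and Levit, 1995) on $E_T^\perp$. Given $W$, the joint density of $(u,o_1,\dots,o_T)$ is Lipschitz and compactly supported in $u$. Its score is
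$$\mathsf s=\nabla\log\pi(u)+\sum_t\eta_t\nabla_uf(x_t).$$
Write $P_t$ for the projector onto $E_t^\perp$. Both $P_T$ and $\hat u$ are functions of $W$, the marks and the observations. Integration by parts in $u$ therefore gives
$$\mathbb E\langle\hat u-u,P_T\mathsf s\rangle=\mathbb E\operatorname{tr}P_T=q-\mathbb E\rho.$$

Since the subspaces are nested,
$$P_T\mathsf s=P_T\Big(\nabla\log\pi(u)+\sum_t\eta_tP_{t-1}\nabla_uf(x_t)\Big),$$
and the terms in the parentheses are orthogonal in $L^2$. The vector $\nabla_uf(x_t)$ is either $0$ or $-\epsilon x_t''$, and it vanishes outside the tube. So $|P_{t-1}\nabla_uf(x_t)|$ is at most $\epsilon$ in novel rounds and at most $10\sigma\epsilon$ in all others. By (11),
$$\mathbb E|P_T\mathsf s|^2\le\frac{3q^3}{q-1}+101\epsilon^2\sigma^2T=\frac{3q^3}{q-1}+101\gamma^2d^2.$$

Finally, Cauchy–Schwarz gives
$$\mathbb E|\hat u|^2=\mathbb E|u|^2-\mathbb E|u-\hat u|^2\le\frac13-\frac{(q-\mathbb E\rho)^2}{3q^3/(q-1)+101\gamma^2d^2}.$$
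As $q\ge d/2$, the right side is below $1/256$ for small $\gamma$ and large $d$. ∎

### 5.2 Proof of Theorem 5.2

The linear lower bound in dimension $k$ covers bounded $k$, so assume that $k$ is large. Let $V=\mathbb R^k$ and identify each action with its projection. Draw $\theta$ uniformly from $\{\pm k^{-1/2}\}^k$.

**Keeping the posterior concentrated.** We add extra facts about $\theta$ to the history, in the manner of the density-restoring partitions of Göös et al. (2017). Let $m$ be the posterior mean of $\theta$ given this enlarged history. Before each round, while some set $\mathcal A$ of posterior mass $\alpha\in(0,1)$ satisfies
$$k\,\big|\mathbb E[\theta\mid\theta\in\mathcal A]-m\big|^2\ge4\log(e/\alpha),$$
we disclose whether $\theta\in\mathcal A$. The loop ends because the support shrinks.

When it ends, for every unit vector $z$ the variable $\xi=\sqrt k\langle z,\theta-m\rangle$ has posterior tails
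$$\mathbb P(\xi\ge s)\le e^{1-s^2/4}\qquad(s>0).\tag{14}$$

Let $I_{\rm dis}$ and $I_{\rm obs}$ be the total expected information about $\theta$ from disclosures and from observations. One disclosure gives information at most $\alpha\log(e/\alpha)$. It raises $k|m|^2/2$ by at least twice that amount in expectation. Observations do not lower $\mathbb E|m|^2$, because $m$ is a martingale.

By Donsker–Varadhan and $\cosh s\le e^{s^2/2}$, the divergence of any posterior from the prior is at least $k|m|^2/2$. For the final mean $m_{\rm end}$, we obtain
$$2I_{\rm dis}\le\tfrac k2\,\mathbb E|m_{\rm end}|^2\le I_{\rm dis}+I_{\rm obs}.$$
So $I_{\rm dis}\le I_{\rm obs}$, and in every round
$$\mathbb E|m|^2\le4I_{\rm obs}/k.\tag{15}$$

**The losses.** Let $a=\gamma k^{5/2}/\sqrt T$ for a small constant $\gamma$. Call a round *active* if $|m|\le1/2$ after its disclosures. In an inactive round, $f_t\equiv\frac12$. In an active round,
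$$f_t(x)=\tfrac12+a\Big(|x-m|^2-\big(R-|x-\theta|\big)_+^2\Big),\qquad R^2=|\theta-m|^2+\frac1k.$$
For each fixed $\theta$, this loss is determined by the earlier actions and observations.

The expression in parentheses is an affine function plus $\varphi(|x-\theta|)$, where $\varphi(s)=s^2-(R-s)_+^2$ is convex and nondecreasing. So $f_t$ is convex, and $f_t\in\mathcal F_V$ when $a\le1/7$. Also $f_t(\theta)=\frac12-a/k$.

In an active round, $R\ge|\theta|-|m|\ge1/2$. Take $z$ in the direction of $x_t-m$. Then
$$\big(R-|x_t-\theta|\big)_+\le2\Big(\frac1k+2\langle x_t-m,\theta-m\rangle-|x_t-m|^2\Big)_+\le\frac{2(1+\xi^2)}k.$$
By (14), the dent $(R-|x_t-\theta|)_+^2$ has posterior mean at most $C/k^2$ and second moment at most $C/k^4$.

It follows that an active round has conditional expected regret at least $a(1/k-C/k^2)\ge a/(2k)$ against $\theta$. By (1), it also follows that $I_{\rm obs}\le CTa^2/k^4=C\gamma^2k$. For small $\gamma$, (15) shows that each round is active with probability at least $1/2$. The total regret is at least $aT/(4k)=\gamma k^{3/2}\sqrt T/4$. ∎

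## 6 Conclusion

We determined the minimax regret of convex bandits with $k$ hidden features on the ball, up to logarithmic factors, for every $k$ and all $T\ge d^5$. Two natural next steps are a polynomial-time algorithm with this regret and an extension to other convex bodies. For oblivious adversaries and $k>d^{4/5}$, our bounds also leave a gap between $(dk)^{2/3}\sqrt T$ and $k^{3/2}\sqrt T$.

## A Technical Lemmas and Omitted Proofs

**Lemma A.1.** *In the proof of Lemma 4.4, $\mathbb Ef_t(x_t)\le\mathbb Ef(X)+C\tau$, and (3) holds.*

*Proof.* We have $|f(X)-f_t(x_t)|\le2\tau+\operatorname{dist}(X,\mathbb B)$. Lemma 4.3(d), Cauchy–Schwarz and the Gaussian fourth moment bound give $\|\operatorname{dist}(X,\mathbb B)\|_2\le C\tau$. This proves the first claim.

It also shows that replacing $f(X)$ by $b_t$ in (3) changes the expectation by at most $C\tau\|g\|_2$. Since $\Theta$ and $\zeta$ are independent, the new expectation equals
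$$\mathbb E\Big[g(\Theta,\zeta)\big(\mathbb E[b_t\mid\Theta,\zeta]-\mathbb E[b_t\mid\zeta]\big)\Big].$$
By Cauchy–Schwarz and Pinsker's inequality, its absolute value is at most $\|g\|_2\Lambda\sqrt{2I(\Theta;b_t\mid\zeta)}$. This mutual information equals $I_t(\Theta)$, because $b_t$ depends on $\zeta$ only through $x_t$. ∎

**Lemma A.2.** *Let $N\ge0$ be bounded, and let $\varphi$ be nondecreasing and $\lambda$-Lipschitz. Then*
$$\|N\|_2\operatorname{Var}\varphi(N)\le\lambda\operatorname{Cov}(\varphi(N),N^2).$$

*Proof.* Writing covariances with an independent copy of $N$ shows that $\operatorname{Var}\varphi(N)\le\lambda\operatorname{Cov}(\varphi(N),N)$. It remains to prove
$$\|N\|_2\operatorname{Cov}(\varphi(N),N)\le\operatorname{Cov}(\varphi(N),N^2).$$
This inequality is linear in $\varphi$, so it suffices to treat a nonconstant indicator $\mathbf 1\{N>s\}$. Let $a=\mathbb E[N^2\mid N>s]^{1/2}$ and $b=\mathbb E[N\mid N\le s]$. Then $a$ is at least each of $s$, $\|N\|_2$ and $\mathbb E[N\mid N>s]$. Hence
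$$a^2-\mathbb E[N^2\mid N\le s]\ge a(a-b)\ge\|N\|_2\big(\mathbb E[N\mid N>s]-b\big).$$
Multiplying by $\mathbb P(N>s)\mathbb P(N\le s)$ gives the claim. ∎

*Proof of Lemma 4.3.* Write $r=r_t$ and $p(S)=\mathbb P_t(Y\in S)$, and discard cells of mass zero. Let $\bar Y=\mu_{\mathsf C_t}$. Set $\beta=3+\log_2(2T/\tau^2)=O(L)$ and $s=c_0/L$, where $c_0$ is a small constant.

*Forming the groups.* We use a variant of the outlier removal of Dunagan and Vempala (2004). For a nonempty union of cells $S$, let $\Gamma_S=\operatorname{Cov}(U^\top\bar Y\mid Y\in S)+\tau^2I_r$. Let $S_0$ be the union of the cells not yet grouped. Take as the next group a nonempty union of cells $S\subseteq S_0$ that maximizes
$$\frac{p(S)^\beta}{p(S)^2h_S\cdot\det\big(p(S)\Gamma_S\big)^{1/(r+1)}}.\tag{16}$$
We have $h_S\in[1/T,1]$ and $(\det\Gamma_S)^{1/(r+1)}\in[\tau^2,2]$. Comparing $S$ with $S_0$ gives $(p(S_0)/p(S))^{\beta-3}\le2T/\tau^2$, so $p(S)\ge p(S_0)/2$. After at most $\lceil\log_2T\rceil$ groups, the remaining mass is at most $1/T$.

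Fix a group $S$, and write $\mu=\mu_S$ and $h=h_S$. We claim that every cell $K\subseteq S$, with $z=U^\top(\mu_K-\mu)$, satisfies
$$D(\mu,\mu_K)\le\beta h,\qquad z^\top\Gamma_S^{-1}z\le\beta(r+1).\tag{17}$$
This is immediate if $K=S$. Otherwise let $\vartheta=p(K)/p(S)\in(0,1)$. The number $h$ is the mean of $D$ over independent pairs drawn from $S$. Also, a covariance matrix is dominated by the second moment about any point. Thus
$$(1-\vartheta)^2h_{S\setminus K}\le h-\vartheta D(\mu,\mu_K),\qquad(1-\vartheta)\Gamma_{S\setminus K}\preceq\Gamma_S-\vartheta zz^\top.$$
Maximality in (16) now gives
$$(1-\vartheta)^\beta\le\big(1-\vartheta D(\mu,\mu_K)/h\big)\big(1-\vartheta z^\top\Gamma_S^{-1}z\big)^{1/(r+1)}.$$
Both factors on the right lie in $[0,1]$, so Bernoulli's inequality proves (17).

*A local norm.* From now on, expectations are conditional on $Y\in S$. For $y\in K$, Stage 2 gives $D(\mu_K,y)\le\operatorname{diam}K\le16h_K$. By (2) and (17),
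$$D(\mu,y)\le2D(\mu,\mu_K)+32h_K\le66D(\mu,\mu_K)\le66\beta h.$$
Since $D(\mu,Y)\ge0$ has mean $h$, we get $\operatorname{Var}\langle\mu,Y\rangle\le66\beta h^2$. Also $\mathbb E|Y-\mu|^2\le h$.

Let $G=I/h+\mu\mu^\top/h^2$ and $|x|_G^2=x^\top Gx$. Then $I\preceq G\preceq2T^2I$ and
$$\mathbb E|Y-\mu|_G^2\le67\beta.\tag{18}$$
If $|x|_G\le1/3$, then $|\mu+x|^2\le1-h+2h/3+h/9<1$, so $\mu+x\in\mathbb B$.

*The coordinates.* Let $\omega$ list the principal components of $U^\top(\bar Y-\mu)$ that have variance at least $\tau^2$, each scaled to variance one. It is centered, has identity covariance, and is constant on cells. By (17), $|\omega|^2\le2\beta(r+1)$.

Regress $Y$ on $\omega$:
$$Y-\mu=A\omega+\varepsilon,\qquad A=\mathbb E[(Y-\mu)\omega^\top],\qquad\mathbb E\varepsilon=0,\qquad\mathbb E[\varepsilon\omega^\top]=0.$$
By (18), $\operatorname{tr}(A^\top GA)+\mathbb E|\varepsilon|_G^2\le67\beta$.

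The vector $U^\top\varepsilon$ is the sum of two uncorrelated terms. One consists of the discarded principal components. The other is $U^\top(Y-\bar Y)$, whose coordinates are at most $\tau$ in absolute value by Stage 1. Hence $\mathbb E|U^\top\varepsilon|^2\le2d\tau^2$. It follows that $\mathbb E|UU^\top\varepsilon|_G^2\le1$ and $\mathbb E|P_{U^\perp}\varepsilon|_G^2\le100\beta$.

Let $G_\perp$ be the operator $P_{U^\perp}GP_{U^\perp}$ on $U^\perp$, and let $\lambda=s/\sqrt{r+1}$. Define
$$A_1=\lambda A,\quad A_2=\frac s{\sqrt d}G_\perp^{-1/2},\quad y_1=\frac\omega\lambda,\quad v=2\lambda\omega,\quad y_2=(\delta A_2)^{-1}P_{U^\perp}\varepsilon.$$

*Checking the properties.* Property (a) follows from the regression, and (c) follows from $Y-\widetilde Y=UU^\top\varepsilon$. Property (e) holds because $G_\perp\succeq I$ is a multiple of the identity plus a positive semidefinite term of rank at most one. Property (b) holds for small $c_0$, since
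$$|v|^2\le8\beta s^2,\qquad\mathbb E|y_1|^2\le\frac{r(r+1)}{s^2},\qquad\mathbb E|y_2|^2\le\frac{100\beta d}{(s\delta)^2}.$$

For (d), both kinds of play satisfy $\mathbb E|X-\mu|_G^2\le67\beta\lambda^2+s^2\le68\beta s^2\le1$. A nonzero centered Gaussian vector $g$ satisfies $\mathbb E\exp\big(|g|^2/(4\mathbb E|g|^2)\big)\le\sqrt2$. Therefore, for small $c_0$,
$$\mathbb P(X\notin\mathbb B)\le\mathbb P\big(|X-\mu|_G>1/3\big)\le\sqrt2\exp\Big(-\frac1{36\cdot68\beta s^2}\Big)\le\tau^4.\qquad∎$$
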